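# Sharp Growth Rates of String Instability for Heterogeneous Connected Vehicles with Directed Acyclic Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far topology design and heterogeneity can reduce string instability under constant spacing. We consider third-order vehicles with static linear relative feedback, drawn from a fixed compact set of stable types. They are coupled through any directed acyclic graph with nonnegative normalized weights and range $r$. Let $\gamma(r)$ be the least exponential growth rate, per vehicle, of the $\mathcal H_\infty$ amplification of the leader's motion. We prove that $\gamma(r)\ge c\,r^{-4/3}$ for every such set of types. If at least one type has a velocity gain larger than the product of its lag and position gain, we obtain a sharp dichotomy: 1) when all loop transfer functions are proportional, as for identical vehicles, $\gamma(r)$ has order $1/(r\log r)$; 2) in every other case it has order $r^{-4/3}$. An arbitrarily small share of slightly different vehicles suffices for the second rate. The designs use precisely tuned real weights, and the rates refer to platoon length tending to infinity at fixed $r$.

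## I. Introduction

Zheng, Bian, Li and Li [1] showed that a heterogeneous platoon with directed acyclic interactions has a triangular closed loop. Internal stability therefore reduces to a condition on each vehicle separately. They left open the string stability of heterogeneous platoons under general topologies. That question is collective: the response of a follower adds up contributions from all paths leading to it, and these contributions can interfere.

Many obstructions to string stability are known. For identical predecessor-following vehicles, an integral constraint forces exponential amplification [2]. Yadlapalli *et al.* showed that limited communication range obstructs scalability [3]. The closest earlier lower bound is due to Middleton and Braslavsky [4]. It covers heterogeneous strings with limited forward and backward range, under sufficient conditions that involve the settling performance of the vehicles. Exponential growth for asymmetric bidirectional strings is proved in [5], and a nonlinear impossibility result in [6]. Upper bounds showing the benefit of a larger range under high-gain control appear in [7].

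Heterogeneity can also help. Mistuning improves stability margins [8], and gains that increase along the string can prevent amplification [9]. Pates [10] removes exponential growth under predecessor following by using controllers with ever slower time scales. The last two constructions need an unbounded spread of controller parameters. To our knowledge, the best growth rate over all acyclic topologies has not been determined for a fixed collection of vehicle types, or even for one type.

Counting hops suggests a rate of order $1/r$, because a disturbance must pass through at least $N/r$ vehicles to reach vehicle $N$. We show that this guess is wrong, and that the correct order depends on heterogeneity. The contributions are as follows.

1. For any compact set of stable types, every acyclic platoon of length $N$ and range $r$ with nonnegative normalized weights has amplification at least $\exp(cNr^{-4/3})$. With proportional loop transfer functions, the bound improves to $\exp(cN/(r\log 2r))$.
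2. For one type satisfying $k_v>\tau k_p$, the rate $1/(r\log 2r)$ is attained up to a constant, with at most two neighbors per vehicle.
3. Adding any stable type with a nonproportional loop transfer function lowers the optimal rate to order $r^{-4/3}$. The second type may be arbitrarily close to the first and arbitrarily rare.

Our first estimate is a Poisson form of the integral constraint used in [2], [4]. The constructions use Runge's method of pole pushing, the Newton–Schulz iteration [11], Hörmander's estimate [12] and Handelman's theorem [13]. Potential-theoretic approximation by polynomials with nonnegative coefficients was studied by Bergweiler and Eremenko [14]. Here the approximation takes place on the algebraic curve traced by two transfer functions, and it must use few vehicles.

Section II states the problem and the main theorem. Section III proves the lower bounds. Sections IV and V give the designs for one and two types, and Section VI concludes.

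*Notations:* $\bar{\mathbb C}^+$ is the closed right half-plane, including $\infty$, and $\|\cdot\|$ is the supremum norm on it. The imaginary unit is $\mathrm j$, and $s=\rho e^{\mathrm j\alpha}$. The real polynomials with nonnegative coefficients form the set $\mathcal P$. Positive constants $c,C$ may change from line to line and depend only on the vehicle types. The relation $\asymp$ means equality up to such constants. Standard facts on subharmonic functions are in [15].

## II. Problem Statement

### A. Modeling of Heterogeneous Platoons

Vehicle $0$ is the leader, and $p_i$ is the deviation of vehicle $i$ from its place in a uniformly moving, equally spaced formation. The followers obey

$$
\tau_i\dddot p_i+\ddot p_i=-\sum_{j=0}^Nw_{ij}\big[k_{ip}(p_i-p_j)+k_{iv}(\dot p_i-\dot p_j)+k_{ia}(\ddot p_i-\ddot p_j)\big].
$$

A *type* is a tuple $\theta=(\tau,k_p,k_v,k_a)$. Put

$$
K_\theta=k_p+k_vs+k_as^2,\qquad L_\theta=\frac{K_\theta}{s^2(\tau s+1)},\qquad T_\theta=\frac{L_\theta}{1+L_\theta}.
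$$

As in [1, Theorem 2], a type is *stable* if

$$
\tau>0,\qquad k_p>0,\qquad k_a>-1,\qquad (1+k_a)k_v>\tau k_p. \tag{1}
$$

**Definition 1.** A *fleet* $\Theta$ is a nonempty compact set of stable types. It is *proportional* if $L_\theta/L_{\theta'}$ is constant for all $\theta,\theta'\in\Theta$. A stable type is *well damped* if $k_v>\tau k_p$.

Every stable type with $k_a\le0$ is well damped. So are all the stabilizing types in Table I of [1].

**Definition 2.** A *platoon of range $r$* consists of types $\theta_1,\dots,\theta_N\in\Theta$ and weights $w_{ij}\ge0$ such that $\sum_jw_{ij}=1$, $w_{ij}=0$ for $|i-j|>r$, and the graph of positive weights is acyclic.

The controller of [1] corresponds to equal weights on the neighbors, with the in-degree absorbed into the gains. The normalization keeps the total gain of a vehicle from growing with $r$.

The transfer functions from the leader's position to the followers' positions satisfy

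$$
H_0=1,\qquad H_i=T_{\theta_i}\sum_jw_{ij}H_j. \tag{2}
$$

They also describe the amplification of velocity and acceleration.

### B. The Optimal Growth Rate

Let $\Gamma(N,r)$ be the infimum of $\max_i\|H_i\|$ over all platoons of range $r$ with $N$ followers. The last vehicle of one platoon can lead another, so $\Gamma(N+N',r)\le\Gamma(N,r)\Gamma(N',r)$. Hence the limit

$$
\gamma(r)=\lim_{N\to\infty}\frac{\log\Gamma(N,r)}{N}
$$

exists.

**Theorem 1.** *Let $\Theta$ be a fleet containing a well-damped type. Then, for all $r\ge1$,*

$$
\gamma(r)\asymp
\begin{cases}
\dfrac1{r\log 2r}&\text{if $\Theta$ is proportional},\\[2mm]
r^{-4/3}&\text{otherwise}.
\end{cases}
$$

This follows from Theorems 2–4. For the upper bounds we construct *modules*, meaning finite platoons in which every follower listens only to vehicles ahead of it. Suppose a module with $n$ followers satisfies $\log\|H_n\|\le\lambda n$. Repeating it in series gives $\max_i\|H_i\|\le C'e^{\lambda N}$, where $C'$ depends on the module but not on $N$. Thus $\gamma(r)\le\lambda$.

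## III. Limits on Acyclic Platoons

**Theorem 2.** *For every fleet there is $c>0$ such that every platoon of range $r$ with $N$ followers satisfies*

$$
\log\|H_N\|\ge cNr^{-4/3}.
$$

*If the fleet is proportional, then $\log\|H_N\|\ge cN/(r\log2r)$.*

*Proof.* By (2), $H_N$ is a convex combination of products of functions $T_\theta$. Each product has between $N/r$ and $N$ factors. In particular $H_N(0)=1$. Put $u=\log(|H_N|/\|H_N\|)$.

*Step 1: the right half-plane.* There is $\omega_1$ such that $|T_\theta(\mathrm j\omega)|\le1/2$ for all $|\omega|\ge\omega_1$ and $\theta\in\Theta$. At these frequencies $u\le-(N/r)\log2$, and $u\le0$ on the rest of the axis. The Poisson inequality gives

$$
u(s)\le-c\frac Nr\operatorname{Re}s\qquad(\operatorname{Re}s\ge0,\ |s|\le1). \tag{3}
$$

*Step 2: the left half-plane.* Uniformly on $\Theta$, we have $\log|T_\theta|=-k_p^{-1}\rho^2\cos2\alpha+O(\rho^3)$. So there are $C_1$ and a small $\rho_0$ such that, for $0<\rho\le\rho_0$,

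$$
\begin{aligned}
|T_\theta|&\le1&&\text{if }\ 3\pi/4+C_1\rho\le\alpha\le\pi,\\
|T_\theta|&>1&&\text{if }\ \pi/2\le\alpha\le3\pi/4-C_1\rho.
\end{aligned}\tag{4}
$$

Thus $u\le0$ on both sides of the region

$$
\{0<\rho<\rho_0,\ \ \pi/2<\alpha<3\pi/4+C_1\rho\},
$$

and $u\le CN$ on its outer arc. Consider the harmonic function

$$
g_+=\rho^4\sin4\alpha+32C_1\rho^5\cos(5\alpha-\pi/8).
$$

Near $\alpha=\pi/2$ and $\alpha=3\pi/4$ the cosine exceeds $1/4$, while $\sin4\alpha\ge-4C_1\rho$ throughout the region. Away from those angles the first term dominates. After decreasing $\rho_0$, the function $g_+$ is therefore positive on the closed region except at $0$. The maximum principle gives $u\le CNg_+$ there. By conjugation symmetry, $u(s)\le CN|s|^4$ on the left half-disc.

Combine this with (3) in the mean value inequality on $|s|=\rho$:

$$
-\log\|H_N\|=u(0)\le-cN\rho/r+CN\rho^4. \tag{5}
$$

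Taking $\rho$ to be a small multiple of $r^{-1/3}$ proves the first bound.

*Step 3: proportional fleets.* Fix $\theta_0\in\Theta$. Then $\sigma=L_{\theta_0}^{-1/2}=s/\sqrt{k_p}+O(s^2)$ is a conformal coordinate near $0$. Every $T_\theta$ has the form $\lambda/(\lambda+\sigma^2)$, so $H_N$ is even in $\sigma$.

For a suitable $C_2$, small points with $\operatorname{Re}\sigma\ge C_2|\sigma|^2$ lie in $\operatorname{Re}s\ge0$. By evenness, $u\le0$ on a small disc except in the two cusps $|\operatorname{Re}(1/\sigma)|<C_2$. On each cusp,

$$
\cos\Big(\frac{\pi\operatorname{Re}(1/\sigma)}{4C_2}\Big)\exp\Big(-\frac{\pi|\operatorname{Im}(1/\sigma)|}{4C_2}\Big)
$$

is positive and harmonic, and it is bounded below on the outer arc. The maximum principle gives $u\le CNe^{-c/|s|}$.

We may therefore replace $\rho^4$ by $e^{-c/\rho}$ in (5). Taking $\rho$ to be a small multiple of $1/\log2r$ proves the second bound. ∎

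**Remark 1.** Since $H_N-1=\sum_i(H_i-H_{i-1})$, some spacing error has gain at least $(\|H_N\|-1)/N$. The same exponential rates therefore bound spacing errors from below.

## IV. Topology Synthesis for Identical Vehicles

Fix a well-damped type. Write $z=T_\theta(s)$, $\Omega=z(\bar{\mathbb C}^+)$ and $b=k_v/k_p-\tau>0$. Near $s=0$,

$$
z=1-\frac{s^2}{k_p}+\frac{bs^3}{k_p}+O(s^4),
$$

and hence

$$
k_p\operatorname{Im}z=-\operatorname{Im}s\,\big[(2+O(|s|))\operatorname{Re}s+(b+O(|s|))|s|^2\big]. \tag{6}
$$

### A. Approximation with Nonnegative Coefficients

**Lemma 1.** *The only $s\in\bar{\mathbb C}^+$ with $z(s)\in[1,\infty]$ is $s=0$. Moreover, $|1-aZ|\ge c(1-a)^{3/2}$ for $Z\in\Omega$ and $0\le a<1$.*

*Proof.* The equation $z=1$ forces $s=0$ or $s=-1/\tau$. If $z(s)=\xi\in(1,\infty]$, then $s$ is a root of $s^2(\tau s+1)+\lambda K_\theta$, where $\lambda=1-1/\xi\in(0,1]$. The Hurwitz conditions for this cubic are $1+\lambda k_a>0$ and $(1+\lambda k_a)k_v>\tau k_p$. They are affine in $\lambda$ and hold at $\lambda=0$ and $\lambda=1$. This proves the first claim.

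By compactness, it suffices to prove the second claim when $x=1/a-1$ is small. Suppose $s\in\bar{\mathbb C}^+$ and $|z(s)-1/a|\le x/2$. Then $s$ is small, $|s|^2\asymp x$, and $|\operatorname{Im}s|\ge|s|/2$. By (6), $|\operatorname{Im}z(s)|\ge cx^{3/2}$. ∎

**Lemma 2.** *For $0\le a<1$ there are $S_a,E_a\in\mathcal P$, of degree at most $\exp(C/\sqrt{1-a})$, such that*

$$
(1-aZ)S_a(Z)=1-E_a(Z),\qquad |E_a|\le1/4\ \text{ on }\Omega.
$$

*They can be chosen piecewise continuous in $a$.*

*Proof.* Start with $S_0=1$ and $E_0=0$. Given the pair for $a$, put $E'=E_a+\delta ZS_a$ with $\delta\ge0$. Then

$$
(1-(a+\delta)Z)S_a=1-E'.
$$

By Lemma 1, $|E'|\le1/2$ on $\Omega$ whenever $\delta\le c(1-a)^{3/2}$. So $S_a(1+E')$ and $(E')^2$ form a valid pair for $a+\delta$.

Each step at most doubles $\max(1+\deg S_a,\deg E_a)$. A step of full length increases $(1-a)^{-1/2}$ by at least a fixed constant. Reach the desired $a$ by full steps followed by one partial step. ∎

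For $0<\nu\le1/2$, set

$$
\kappa=\frac{1+\nu}{1-\nu}\le e^{3\nu},\qquad\beta=\frac1{1-\nu^2},\qquad t=\sqrt{1-Z/\beta},
$$

and define

$$
\varphi(Z)=\kappa\frac{1-t}{1+t}=Z\Big(\frac{1+\nu}{1+t}\Big)^2.
$$

This function is holomorphic off $[\beta,\infty)$, has a single simple zero at $0$, and satisfies $\varphi(1)=1$. Its modulus extends continuously to the cut, where it equals $\kappa$. Since $\operatorname{Re}t\ge0$ and $|t|\le\nu+\sqrt{|Z-1|}$,

$$
|\varphi|\le\kappa,\qquad\log|\varphi(Z)|\ge-2\sqrt{|Z-1|}\quad\text{for }|Z|\ge1. \tag{7}
$$

The imaginary part of $\varphi$ is nonnegative on the upper side of the cut. Cauchy's formula for $\varphi(Z)/Z$ gives

$$
\varphi(Z)=\int_0^{1-\nu^2}\frac{aZ}{1-aZ}\,d\mu(a), \tag{8}
$$

where $\mu$ is a positive measure of mass $\kappa$. In particular, $\varphi$ has nonnegative Taylor coefficients.

### B. Design of the Weights

**Theorem 3.** *For a well-damped type and every $r\ge1$, there is a module of $r$ identical followers with range $r$ and*

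$$
\log\|H_r\|\le C/\log2r.
$$

*Each follower listens only to its predecessor and to the leader of the module.*

*Proof.* Predecessor following handles bounded $r$. For large $r$, let $n=\lfloor c\log r\rfloor$ and $\nu=1/n$, and put

$$
\widetilde Q(Z)=\int aZ\,S_a(Z)\sum_{k<n}E_a(Z)^k\,d\mu(a).
$$

This polynomial lies in $\mathcal P$ and vanishes at $0$. Its degree is at most $1+ne^{Cn}$, which is at most $r$ if $c$ is small. By (8) and Lemmas 1 and 2,

$$
|\widetilde Q-\varphi|\le Cn^34^{-n}\quad\text{on }\Omega.
$$

Since $1\in\Omega$, the normalized polynomial $Q=\widetilde Q/\widetilde Q(1)=\sum_{k=1}^rQ_kZ^k$ satisfies $|Q|\le1+C/n$ on $\Omega$.

Define $X_0=0$ and $X_i=Z(Q_{r+1-i}+X_{i-1})$, so that $X_r=Q$. Let vehicle $i$ listen to vehicles $0$ and $i-1$ with weights proportional to $Q_{r+1-i}$ and $X_{i-1}(1)$. If both numbers vanish, let it follow vehicle $0$. By induction, $H_i=X_i(z)/X_i(1)$ whenever $X_i\ne0$. Hence $H_r=Q(z)$. ∎

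## V. Topology Synthesis for Heterogeneous Vehicles

Keep the well-damped type with transfer function $z$. Let $y$ be the transfer function of a second stable type, and assume the two loop transfer functions are not proportional. The degree $d$ of the rational function $z$ is $2$ or $3$.

The design has three parts. We first build a polynomial in $z$ and $y$ that has small gain and is divisible by a high power of $z$. We then make its coefficients nonnegative. Finally we realize it by a module, using the powers of $z$ to relay signals. Constants written $C_\nu$ may depend on $\nu$ and on choices made for that $\nu$, but not on the large integer $m$ below.

We use two published results.

- **Hörmander** [12, Theorem 4.4.2]. If $V\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-V}<\infty$, then $\bar\partial U=f$ has a solution with $\int|U|^2e^{-V}(1+|s|^2)^{-2}\le\int|f|^2e^{-V}$. The integrals are with respect to area.
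- **Handelman** [13]. A real polynomial in $(p,q)$ that is strictly positive on $[0,1]^2$ is a nonnegative combination of products of $p$, $1-p$, $q$ and $1-q$.

### A. A Polynomial with Small Gain

Fibers of $z$ are taken on the Riemann sphere.

**Lemma 3.** *There is a finite set $\mathcal E\subset\mathbb C$ such that, for $Z\notin\mathcal E$, the fiber $z^{-1}(Z)$ has $d$ points at which $y$ takes distinct finite values. Thus a function $F(s)$ has a unique expansion*

$$
F=\sum_{j<d}y^jF_j(z)
$$

*off $z^{-1}(\mathcal E)$. There is a real polynomial $\Delta$, with zeros only in $\mathcal E$, with the following property. If $F/\Delta(z)$ is holomorphic over an open set of values $Z$, then each $F_j$ is holomorphic on that set, and*

$$
|F_j(Z)|\le C(1+|Z|)^C\max_{z(s)=Z}\frac{|F(s)|}{|\Delta(z(s))|}.
$$

*Proof.* The field extension $\mathbb C(s)/\mathbb C(z)$ has prime degree $d$. So either $\mathbb C(z,y)=\mathbb C(s)$, or $y$ is a rational function of $z$.

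In the second case that rational function has degree one, because $\deg y\le3$. It fixes $0$ and $1$, as one sees at $s=\infty$ and $s=0$. Then $1/y-1$ is a constant multiple of $1/z-1$, contrary to assumption. Therefore $s$ is a rational function of $(z,y)$. This gives the set $\mathcal E$, which we take symmetric under conjugation.

Lagrange interpolation gives $F_j(Z)=\sum_{z(s)=Z}c_j(s)F(s)$. The functions $c_j$ are rational, with poles only over $\mathcal E\cup\{\infty\}$. Choose $\Delta$ to cancel the poles over $\mathcal E$. The estimate follows, and the singularities of $F_j$ at $\mathcal E$ are removable. ∎

The next lemma is where the exponent $4/3$ enters the design.

**Lemma 4.** *For $0<\nu\le1/2$ there are an integer $0<M\le C\nu^{-3}$, a radius $R_*\in(1,\beta)$, and a function $v$ that is subharmonic off the poles of $z$, such that:*

1. *$v=\log|\varphi(z)|$ where $|z|\le R_*$;*
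2. *$v\le4\nu$ on $\bar{\mathbb C}^+$;*
3. *$v-M\log|z|$ is harmonic across each pole of $z$.*

*Proof.* Put

$$
f=\log|\varphi(z)|,\quad\mathcal W=\{|z|>1\},\quad\mathcal W_-=\mathcal W\cap\{\operatorname{Re}s<0\},\quad\Sigma=z^{-1}([\beta,\infty]).
$$

By Lemma 1, $\Sigma\subset\mathcal W_-$. The function $f$ is subharmonic off $\Sigma$ and equals $\log\kappa\le3\nu$ on $\Sigma$. We will take its maximum with a function that is larger on $\Sigma$.

*Step 1: a Green function.* The bounded set $\mathcal W_-$ has a boundary made of finitely many analytic arcs. On $\mathcal W_-$, let $g$ be $\log|z|$ minus the harmonic function with the same boundary values. Put $g=0$ elsewhere. Then $g\ge0$, it is continuous off the poles, and it is positive on every component of $\mathcal W_-$ containing a pole.

A solution of $z(s)=\xi>1$ moves continuously within $\mathcal W_-$ to a pole as $\xi\to\infty$. So $g>0$ on every component that meets $z^{-1}((1,\infty))$. By (6), the points of this last set near $0$ satisfy $-\operatorname{Re}s\asymp|s|^2$. By (4), it follows that $g>0$ on

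$$
\{0<\rho\le\rho_0,\ \ \pi/2<\alpha\le3\pi/4-C_1\rho\},
$$

for a sufficiently small $\rho_0$.

The harmonic function $g_-=\rho^4\sin4\alpha-32C_1\rho^5\cos5\alpha$ is nonpositive on both sides of this region. On the outer arc, $g\ge cg_-$, by positivity and by Hopf's boundary lemma at $\mathrm j\rho_0$. The maximum principle gives $g\ge cg_-$ throughout. Hence

$$
g(s)\ge c|s|^3|\operatorname{Re}s|\qquad(|s|\le\rho_0,\ \ \pi/2\le|\alpha|\le5\pi/8). \tag{9}
$$

We also have

$$
g\ge c|s|^5\ \text{ on }\Sigma\cap\{|s|\le\rho_0/2\},\qquad g\ge c\nu^2\ \text{ on the rest of }\Sigma. \tag{10}
$$

The first bound follows from (9). For the second, the only possible limit point of $z^{-1}((1,\infty])$ on $\partial\mathcal W_-$, other than $0$, is $-1/\tau$. If $z(-1/\tau)=1$, then $z'(-1/\tau)\neq0$, and Hopf's lemma gives $g\ge c(z-1)$ on the nearby part of $\Sigma$. Now use $\beta-1\ge\nu^2$, and compactness elsewhere.

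*Step 2: a comparison function.* Since $z-1=O(s^2)$, there is a fixed $\varepsilon>0$ with $|s|\ge15\varepsilon\nu$ on $\Sigma$. Write $\hat s=|\operatorname{Re}s|+\mathrm j\operatorname{Im}s$ and define

$$
h(s)=4\nu\operatorname{Re}\frac{\hat s-\varepsilon\nu}{\hat s+\varepsilon\nu}-A_0\frac{|\operatorname{Re}s|+|s|^2}{|1+\hat s|^2}.
$$

The last fraction equals $\operatorname{Re}(\hat s/(1+\hat s))\in[0,1]$. So $h$ is harmonic off the imaginary axis, and its Lipschitz constant is at most $8/\varepsilon+A_0$. The first term of $h$ is at most $\min(4\nu,\,-4\nu+8|s|/\varepsilon)$, and it is at least $3.5\nu$ on $\Sigma$.

By (7), $f\ge-C|s|$ on $\{|z|=1\}$ and on $\mathrm j\mathbb R\cap\mathcal W$. Near $0$, the curve $|z|=1$ satisfies $|\operatorname{Re}s|\ge|s|/2$. We can therefore fix $A_0$ large and $c_1$ small, independently of $\nu$, so that $h<f$ on

$$
\{|z|=1\}\ \cup\ \{s\in\mathrm j\mathbb R\cap\mathcal W:\ |s|\le c_1\nu\ \text{ or }\ |s|\ge\rho_0/2\}. \tag{11}
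$$

*Step 3: gluing.* Let $M=\lceil A\nu^{-3}\rceil$, with $A$ a large constant, and put $\tilde v=h+Mg$. It has the following two properties.

First, $\tilde v>f$ on $\Sigma$. On $\Sigma\cap\{|s|\le\rho_0/2\}$ we have $h\ge3.5\nu-C|s|^2$, while (10) gives $Mg\ge cA|s|^2$. On the rest of $\Sigma$ we have $h\ge3.5\nu-A_0$ and $Mg\ge cA/\nu$.

Second, $\tilde v$ satisfies the local mean value inequality at each $s_0\in\mathrm j\mathbb R$ with $c_1\nu\le|s_0|\le\rho_0/2$. To see this, let $h_+$ be the harmonic continuation of $h$ from the right. To the left of the axis near $s_0$, we have $h-h_+\ge-C|\operatorname{Re}s|$, while (9) gives $Mg\ge cA|\operatorname{Re}s|$. Thus $\tilde v\ge h_+$ near $s_0$, with equality at $s_0$.

Set $v=\max(f,\tilde v)$ on $\mathcal W$ and $v=f$ elsewhere. Since $g=0$ on the set (11), we have $v=f$ near that set. At every other point of $\mathcal W$ except the poles, a function attaining the maximum satisfies the local mean value inequality. Hence $v$ is subharmonic off the poles.

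Property 1 follows from (11) and continuity. Property 2 holds because $g=0$ on $\bar{\mathbb C}^+$. Property 3 holds because $v=\tilde v$ near the poles. ∎

**Lemma 5.** *For $0<\nu\le1/2$ there are $R\in(1,\beta)$ and, for each $m\ge1$, real polynomials $B_0,\dots,B_{d-1}$ of degree at most $C\nu^{-3}m$ such that:*

1. *$B_j/\varphi^m$ is holomorphic on $|Z|\le R$ and tends to $1$ uniformly there as $m\to\infty$;*
2. *$P=\sum_{j<d}y^jB_j(z)$ satisfies $\|P\|\le C_\nu e^{C\nu m}$.*

*Proof.* Choose $R>1$ so that $R^4<R_*$ and $\mathcal E$ does not meet $1<|Z|\le R^4$. Let $\chi$ be a smooth cutoff equal to $1$ on $|Z|\le R^3$ and to $0$ on $|Z|\ge R^4$. Put

$$
F=\chi(z)\varphi(z)^m\sum_{j<d}y^j,\qquad W=mv+m\nu\log^+\frac{|z|}{R^2}.
$$

Let $f_m=\bar\partial F/\Delta(z)$ on $R^3\le|z|\le R^4$, and $f_m=0$ elsewhere. This is a smooth function with compact support, and

$$
\int|f_m|^2e^{-2W}\le C_\nu R^{-2\nu m}.
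$$

Let $D$ be the reduced denominator of $z$, and let $\ell=m(M+1)$. By Lemma 4, $W+\ell\log|D|$ is subharmonic on all of $\mathbb C$. Apply Hörmander's theorem to $D^\ell f_m$ with twice this weight, and divide the solution by $D^\ell$. We obtain $U$ such that $\bar\partial U=f_m$ off the poles of $z$, $U=O(|z|^\ell)$ near them, and

$$
\int\frac{|U|^2e^{-2W}}{(1+|s|^2)^2}\le C_\nu R^{-2\nu m}. \tag{12}
$$

On $|z|<R^2$ we have $e^W=|\varphi(z)|^m$. There $U/\varphi(z)^m$ is square integrable for spherical area, and it is holomorphic except possibly at the zeros of $z$, including $s=\infty$. These singularities are therefore removable. By (12), $U/\varphi(z)^m\to0$ uniformly on $|z|\le R$.

Now $P=F-\Delta(z)U$ is meromorphic on the sphere. Let $B_j$ be its coefficients in the expansion of Lemma 3. Applying that lemma to $\Delta(z)U/\varphi(z)^m$ shows that $B_j/\varphi^m$ is holomorphic on $|Z|<R^2$, and proves claim 1. Over $1<|Z|<\infty$, the function $P/\Delta(z)$ is holomorphic, so $B_j$ is holomorphic there too. Finally, $B_j=O(|Z|^{\ell+C})$ at infinity. Thus $B_j$ is a polynomial of the stated degree.

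Upper semicontinuity gives a spherical neighborhood of $\bar{\mathbb C}^+$, independent of $m$, on which $W\le C\nu m$ and neither $z$ nor $y$ has poles. On it, $|F|\le C\kappa^m$. So (12) and the mean value inequality for $|P|^2$ prove claim 2.

Replacing the coefficients of each $B_j$ by their real parts preserves both claims. ∎

### B. Restoring Nonnegative Coefficients

The coefficients of $B_j$ may be negative. Division by $\xi_0-Z$, with $\xi_0$ slightly above $1$, will make its Taylor coefficients nonnegative, but it creates an infinite series. The second vehicle type lets us terminate that series at low cost.

Fix a small $\eta>0$. For $|\xi-1|\le6\eta$, the equation $z(s)=\xi$ has exactly two roots $s_\pm(\xi)$ in a fixed small disc about $0$, and no other root in $\bar{\mathbb C}^+$. Define

$$
q(\xi,Y)=\big(Y-y(s_+(\xi))\big)\big(Y-y(s_-(\xi))\big).
$$

Its coefficients are holomorphic in $\xi$ and real for real $\xi$. By construction,

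$$
q(z(s),y(s))=0\qquad\text{if }s\in\bar{\mathbb C}^+\text{ and }|z(s)-1|\le6\eta. \tag{13}
$$

Call a real quadratic in $Y$ *definite* if it is bounded below on $\mathbb R$ by a positive multiple of $1+Y^2$. Put $\xi_1=1+\eta$, with $\eta$ so small that $(1,\xi_1]$ avoids $\mathcal E$. For $\xi\in(1,\xi_1]$, the roots $s_\pm$ are complex conjugates. The values $y(s_\pm)$ are then distinct and conjugate, so $q(\xi,\cdot)$ is definite. This is the key use of heterogeneity.

**Lemma 6.** *Let $1<\xi_0<\xi_1$, and put $q_*=q(\xi_0,\cdot)$ and $\Psi=q_*(y)/(\xi_0-z)$. There are $G,G_1,\dots,G_8\in\mathcal P$ in the variables $(Z,Y)$, with $G\neq0$ and $Gq_*\in\mathcal P$, with the following property. For all large $n$ there are univariate $V_1,\dots,V_8\in\mathcal P$ of degree at most $Cn$ such that*

$$
\Big\|G(z,y)\Psi-\sum_{k=1}^8G_k(z,y)V_k(z)\Big\|\le C'2^{-n}.
$$

*The constant $C'$ may depend on $\xi_0$, but $C$ does not.*

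*Proof.* In this proof, $O$-constants may depend on $\xi_0$. Put $\delta=\xi_1-\xi_0$ and $x=(\xi_1-Z)/\delta$. Expand

$$
q(\xi_1-\delta x,Y)=\sum_{i\ge0}q_i(Y)x^i.
$$

The real quadratics $q_i$ have coefficients of size $O(4^{-i})$, and $\sum_iq_i=q_*$.

*Step 1: a convergent expansion.* Let $J_k=\sum_{i\le k}q_ix^{i-k}$, evaluated at $(Z,Y)=(z(s),y(s))$ with $s\in\bar{\mathbb C}^+$. By Lemma 1, $x$ stays away from $0$ and $1$.

If $|x|\ge2$, then $J_k=O(2^{-k})$ term by term. If $|x|<2$, then (13) gives $J_k=-\sum_{i>k}q_ix^{i-k}=O(4^{-k})$. Summing the recursion $J_k=q_k+J_{k-1}/x$ gives

$$
\sum_{k\ge0}J_k=\frac{q_*x}{x-1}=\delta x\Psi.
$$

Hence, for any fixed $A>0$, uniformly on $\bar{\mathbb C}^+$,

$$
\Psi=\frac1{\delta x}\Big(\sum_{k\le n}J_k+AJ_n\Big)+O(2^{-n})=\frac1\delta\sum_{j\le n}e_j(y)\,x^{j-n-1}+O(2^{-n}), \tag{14}
$$

where $e_j=\sum_{i\le j}q_i+Aq_j$. These quadratics do not depend on $n$, and $e_j\to q_*$.

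*Step 2: positivity.* We claim that $A$ can be fixed so that, for all large $n_0$, the quadratic

$$
\hat F=\sum_{j\le n_0}e_j(Y)x^j
$$

is definite for every $x\ge0$. Choose $x_1\in(1,2)$ with $\xi_1-\delta x_1>1$. For $0\le x\le x_1$,

$$
\hat F=q_*\sum_{j\le n_0}x^j+O(1)+A\big(q(\xi_1-\delta x,Y)+O(2^{-n_0})\big).
$$

The error terms are coefficientwise, with constants independent of $A$ and $n_0$. The quadratics $q(\xi_1-\delta x,\cdot)$ are uniformly definite on this interval. So $\hat F$ is definite there when $A$ and $n_0$ are large. Fix such an $A$.

All but finitely many $e_j$ are uniformly definite. For $x\ge x_1$, the term $e_{n_0}x^{n_0}$ dominates those finitely many exceptions once $n_0$ is large. This proves the claim.

For a small $\varepsilon>0$, the six quadratics $q_*\pm\varepsilon Y^i$, $i=0,1,2$, are definite. Fix $n_0$ so large that every $e_j$ with $j>n_0$ lies in their convex hull.

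Regard $\hat F$ as a polynomial in $(Z,Y)$. It is definite in $Y$ for $0\le Z\le\xi_1$, and hence slightly beyond $\xi_1$. For a large fixed $k$,

$$
F=\hat F+(1+Y^2)(Z/\xi_1)^k(Z/\xi_1-1)
$$

is definite for every $Z\ge0$, and so is its leading coefficient in $Z$. Indeed, the added term is at least $-(1+Y^2)/k$ on $[0,\xi_1]$, is positive beyond $\xi_1$, and dominates $\hat F$ at any fixed distance beyond $\xi_1$.

Substitute $Z=p/(1-p)$ and $Y=q/(1-q)$, and clear denominators. Then $F$ and the six quadratics become strictly positive polynomials on $[0,1]^2$. By Handelman's theorem, multiplication by $G=(1+Z)^{k'}(1+Y)^{k'}$ puts all of them in $\mathcal P$ when $k'$ is large. Averaging gives $Gq_*\in\mathcal P$. Also,

$$
x^{-n-1}\hat F=x^{-n-1}F+x^{-n}\frac{\delta}{\xi_1}(1+Y^2)(Z/\xi_1)^k.
$$

Let $G_1,\dots,G_8$ be the products of $G$ with $F$, with $(1+Y^2)Z^k$, and with the six quadratics. By (14), $G\Psi$ is within $O(2^{-n})$ of $\sum_kG_k\widetilde V_k(1/x)$. Here each $\widetilde V_k\in\mathcal P$ has degree at most $n+1$ and coefficients bounded independently of $n$.

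*Step 3: removing the denominators.* Apply Lemma 2 with the fixed value $a=1/\xi_1$. On $\Omega$, for $i\ge1$,

$$
x^{-i}=(\delta aS_a)^i\sum_{k\ge0}\binom{k+i-1}{k}E_a^k,\qquad\delta a<1.
$$

Truncating this series at $k<Cn$ makes an error of at most $(2\max_\Omega|S_a|)^i\,2^{1-Cn}$. For a constant $C$ depending only on the types, this is at most $4^{-n}$ for all $i\le n+1$. The truncations lie in $\mathcal P$ and have degree at most a constant times $n$, with that constant independent of $\xi_0$. Substituting them into $\widetilde V_k$ gives $V_k$. ∎

### C. Design of the Module

**Theorem 4.** *Consider two stable types with nonproportional loop transfer functions, the first of them well damped. There is $C$ such that, for every $r\ge1$ and $\varepsilon>0$, some module of range $r$ with $n$ followers satisfies*

$$
\log\|H_n\|\le Cnr^{-4/3},
$$

*and at most $\varepsilon n$ of its followers have the second type.*

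*Proof.* Predecessor following with the first type handles bounded $r$. Let $r$ be large. We choose $\nu$ in terms of $r$ below, and then let $m\to\infty$.

*Step 1: a polynomial in $\mathcal P$.* Take $R$, $B_j$ and $P$ from Lemma 5, and fix $1<\xi_0<\min(R,\xi_1)$. Write $B_j/\varphi^m=1+\sum_i\epsilon_iZ^i$. Cauchy's estimates give $\sum_i|\epsilon_i|\xi_0^i\to0$ as $m\to\infty$. The coefficient of $Z^k$ in $(B_j/\varphi^m)/(\xi_0-Z)$ is

$$
\xi_0^{-k-1}\Big(1+\sum_{i\le k}\epsilon_i\xi_0^i\Big),
$$

which is positive for every $k$ once $m$ is large. Multiplying by $\varphi^m$, we find that $B_j/(\xi_0-Z)$ has nonnegative Taylor coefficients and is divisible by $Z^m$.

Choose an integer $\ell$ with $\max(m,\max_j\deg B_j)\le\ell\le C\nu^{-3}m$. Then

$$
\frac{B_j(Z)}{\xi_0-Z}=Q_j(Z)+\frac{b_jZ^\ell}{\xi_0-Z},\qquad b_j=B_j(\xi_0)\xi_0^{-\ell}\in(0,2\kappa^m].
$$

Here $Q_j\in\mathcal P$ is the Taylor polynomial of degree less than $\ell$, and it is divisible by $Z^m$. With $G$ and $\Psi$ from Lemma 6,

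$$
G\Psi P=\sum_{j<d}y^j\big[Gq_*(y)\,Q_j(z)+b_jz^\ell\,G\Psi\big].
$$

On the right, replace $G\Psi$ by its approximation from Lemma 6, taking the parameter of that lemma to be $\lceil C\ell\rceil$. The error is at most $C_\nu\kappa^m\|z\|^\ell2^{-C\ell}$. It tends to $0$ for a suitable $C$ depending only on the types. We obtain

$$
\Pi(Z,Y)=Z^m\sum_{k=1}^{9d}\widehat G_k(Z,Y)\,\widehat Q_k(Z). \tag{15}
$$

All factors lie in $\mathcal P$. The $\widehat G_k$ do not depend on $m$, and $\deg\widehat Q_k\le C\nu^{-3}m$.

Evaluation at $s=0$ gives

$$
\Pi(1,1)\longrightarrow\frac{d\,G(1,1)\,q_*(1)}{\xi_0-1}>0.
$$

Therefore, by Lemma 5,

$$
\left\|\frac{\Pi(z,y)}{\Pi(1,1)}\right\|\le C_\nu e^{C\nu m}. \tag{16}
$$

*Step 2: realization by vehicles.* Horner's rule applies the sum in (15) to an input using five registers. They hold the input, the running total, the product of the input with the current $\widehat Q_k$, and two accumulators for $\widehat G_k$. The operations are nonnegative linear combinations and multiplications by $z$ or $y$. There are at most $C\nu^{-3}m+C_\nu$ multiplications, and at most $C_\nu$ of them are by $y$.

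Represent each register by a nonnegative linear combination of vehicle positions. The input is initially the leader's position. Forming a nonnegative combination of registers needs no new vehicle. Multiplying a nonzero register by $z$ or $y$ needs one vehicle of the corresponding type. That vehicle listens to the register with weights normalized to sum to one, and the normalizing factor is kept as its coefficient in the new register.

Arrange the followers in $m$ blocks of $\lfloor r/2\rfloor$ vehicles. In each block, all but the last five vehicles perform the next multiplications of the computation. The last five have the first type and act as relays, each multiplying one register by $z$. Unused vehicles have the first type and follow their predecessors.

Every link starts in the same block or in the preceding block, or at the leader for the first block. So the range is at most $r$. The computation fits if

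$$
(\lfloor r/2\rfloor-5)\,m\ge C\nu^{-3}m+C_\nu.
$$

This holds for $\nu=C_3r^{-1/3}$, with $C_3$ a large constant, and all large $m$.

The relays multiply all registers by $z$ once per block. By linearity they supply exactly the factor $Z^m$ in (15). Let the last relay carry the running total. Then, with $n=m\lfloor r/2\rfloor$,

$$
H_n=\frac{\Pi(z,y)}{\Pi(1,1)}.
$$

By (16),

$$
\frac{\log\|H_n\|}{n}\le\frac{C\nu m+\log C_\nu}{m\lfloor r/2\rfloor}\le Cr^{-4/3}
$$

for large $m$. The share of the second type is at most $C_\nu/n$, which tends to $0$. ∎

Theorem 1 now follows. A proportional fleet is covered by Theorems 2 and 3. A nonproportional fleet contains a type that is not proportional to its well-damped type, so Theorems 2 and 4 apply.

**Remark 2.** Changing only $\tau$, or only $k_v$, by any nonzero amount destroys proportionality. The order of $\gamma(r)$ therefore jumps under arbitrarily small heterogeneity. The constant in Theorem 4 depends on the pair of types. Scaling all three gains by a common factor preserves proportionality, so that kind of heterogeneity does not change the order.

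**Remark 3.** The damping assumption cannot simply be dropped. Take one stable type with $k_v<\tau k_p$. For small $\lambda>0$, the cubic in the proof of Lemma 1 has a root $s_0\in\bar{\mathbb C}^+$, and $T_\theta(s_0)=1/(1-\lambda)$. Then $H_N(s_0)\ge(1-\lambda)^{-N/r}$ for every topology. Letting each vehicle $i$ follow vehicle $\max(i-r,0)$ gives a matching upper bound, so $\gamma(r)\asymp1/r$ for this type.

## VI. Conclusion

For compact fleets containing a well-damped type, we have determined the order of the least growth rate of string instability over acyclic topologies of range $r$ with nonnegative normalized weights. It is $1/(r\log2r)$ for proportional loop transfer functions and $r^{-4/3}$ otherwise (Theorem 1). With one type, a symmetry of the closed loop at low frequency limits destructive interference between paths. A second, nonproportional type breaks this symmetry, and no further variety improves the order.

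The lower bounds hold for every platoon length and include equal weights. The upper bounds are asymptotic in the length and use precisely tuned weights. The modules of Theorem 4 can be very long and can have large internal gains, and we make no robustness claim for them. It remains to find the leading constants, to decide whether equal weights can attain these rates, and to treat graphs with cycles.
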